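\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{\mathsf{in}}
\newcommand{\lout}{\mathsf{out}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{A conditional lower bound for reachable sets of analytic control systems,
and a boundary tracking algorithm that nearly attains it}
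\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that smooth dynamics do not make reachable sets much cheaper to compute.
Fix $d\ge3$ and $\gamma>0$.
Unless the Strong Exponential Time Hypothesis fails, no algorithm finds the distance
from one point to the time-one reachable set of $\dot x\in f(x)+[-1,1]^d$, $x(0)=0$,
up to an error $\eps$ in time $\eps^{-(d-2)+\gamma}$ times a polynomial in the input length.
This holds even when $f$ is a polynomial that is arbitrarily small on an arbitrarily
large complex polydisc.
We also construct a boundary tracking algorithm for Lipschitz differential inclusions
with error $O(h\log^2(1/h))$ when stepsize and mesh size both equal $h$.
For polytopic right-hand sides with a bounded number of vertices, its cost is, up to
logarithms, the number of space-time cells that meet the exact boundaries.
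For the systems above this gives $\eps^{-d}$, so under the hypothesis,
analyticity saves at most two powers of $\eps$.
\end{abstract}

\textbf{Mathematics Subject Classification:} 93B03, 65Y20, 68Q17, 34A60.

\textbf{Keywords:} Reachable sets; Boundary tracking; Order barrier;
Fine-grained complexity; Subset Sum.

\section{Introduction}

A reachable set collects the endpoints of all trajectories of a control system.
A single trajectory becomes cheap when the data are smooth, and for analytic data
it can be computed in time polynomial in the number of digits, see \cite{Kawamura}.
No comparable gain is known for reachable sets of general nonlinear systems.
It is natural to ask whether the right method has not been found yet,
or whether there is none.

\medskip

For linear systems, convexity leads to efficient representations \cite{Girard}.
For nonlinear systems, several approaches try to benefit from smoothness.
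Local linearizations inherit the linear methods, but have to control the
linearization error \cite{Rungger}.
Optimal control solvers avoid intermediate grids, but may stop in local minima \cite{Baier}.
Runge-Kutta methods of second order \cite{Veliov} and methods that follow extremal
trajectories \cite{Kourliouros,Lew} require curved control sets.

The Euler scheme applies to every Lipschitz system with convex velocity sets.
With stepsize $h$ and mesh size $\rho$ its error is $O(h+\rho/h)$, see \cite{Beyn},
so an accuracy $\eps$ calls for $\rho\sim\eps^2$.
Rieger \cite{Rieger} showed that only the boundaries of the discrete sets need
to be evolved, and Rieger and Wawryk \cite{RW1,RW2} added nonuniform discretizations.
For full-dimensional sets in $\R^d$, the cost estimator from \cite{RW2} is of order
$\eps^{-(3d-2)}$, and rigorous performance bounds are left open there.
Narrow band and multilevel methods for the associated Hamilton-Jacobi equations
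are developed in \cite{Adalsteinsson,Akian,Mirebeau}.

The lower bounds that we know of in this area count information.
They concern discrete-time stochastic control with Lipschitz data \cite{Chow} and
estimators built from sampled trajectories \cite{Liu}.
They do not apply to an algorithm that is handed an analytic vector field,
because $O(\log^d(1/\eps))$ coefficients describe such a field up to an error $\eps$.

\medskip

In this paper, we show that there is a computational obstruction instead,
and that boundary tracking can be brought close to it.
Consider the systems $\dot x\in f(x)+U$, where $d\ge3$, the set $U$ is a rational polytope
with the origin in its interior, and $f$ is a polynomial that is small on a large complex polydisc.
Under the Strong Exponential Time Hypothesis (SETH), we prove that the best exponent of
$1/\eps$ in the worst-case cost of a single distance query lies in the interval
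\[[d-2,\,d].\]
The lower bound covers all algorithms and all representations of sets.
The upper bound is unconditional, and it uses only Lipschitz continuity.
We do not determine the exponent within this interval.

\medskip

Sections \ref{sec:notation} and \ref{sec:problem} fix the notation and the problem.
In Section \ref{sec:lower}, we prove the lower bound, Theorem \ref{thm:lower},
by a reduction from Subset Sum, whose hardness under SETH is due to
Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS}.
The idea of storing exponentially many classes of paths in the digits of a position
goes back to Canny and Reif \cite{Canny}, who used polyhedral obstacles.
We have no obstacles, and in an analytic class, a vector field with $n$ oscillations
in one variable must be exponentially small in $n$, which would spoil the exponent.
We overcome this by forcing the trajectory to generate the high frequencies itself.

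\medskip

In Section \ref{sec:upper}, we remove the coupling $\rho\sim h^2$ from boundary tracking,
and we bound the cost by the size of the exact boundaries, see Theorem \ref{thm:upper}.
The algorithm composes displacements over dyadic time intervals, which is reminiscent of
the phase flow method \cite{Ying}.
Its analysis averages over translated trajectories, as Krylov's method of shaking
the coefficients does \cite{Krylov}.

\medskip

Section \ref{sec:examples} contains three examples.
One of them shows that the lower bound disappears when $U$ is a Euclidean ball.

\section{Notation}\label{sec:notation}

We write $\N_1:=\{1,2,\ldots\}$, and $\|\cdot\|$ is the maximum norm on $\R^d$ and $\C^d$.
For $M\subset\R^d$, we put
\[\dist(x,M):=\inf_{y\in M}\|x-y\|,\qquad B_r(M):=\{x\in\R^d:\dist(x,M)\le r\}.\]
The digitization of $M$ on the grid $\rho\Z^d$ is $\pi_\rho(M):=B_{\rho/2}(M)\cap\rho\Z^d$.
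Two grid points are neighbors if their distance is $\rho$.
As in \cite{RW2}, the boundary pair of a set $A\subset\rho\Z^d$ consists of
the points of $A$ with a neighbor outside $A$ and the points outside $A$ with a neighbor in $A$.
For $u:\Z^d\to[0,1]$, we write $\supp u:=\{x:u(x)>0\}$.
The dimension $d$ is fixed throughout.

\section{Reachable sets and their computation}\label{sec:problem}

\subsection{Reachable sets of differential inclusions}

Let $X_0\subset\R^d$ be nonempty and compact.
Let $F$ be $L$-Lipschitz in the Hausdorff distance, with nonempty, convex and compact
values in $B_P(0)$.
The reachable set $\mc R(t)$ consists of the values $x(t)$ of all absolutely continuous
solutions of
\begin{equation}\label{eq:ODI}
\dot x(t)\in F(x(t))\ \text{almost everywhere},\quad x(0)\in X_0.
\end{equation}
It is compact.
We will use Filippov's theorem in the following form, see \cite{Aubin}.
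If an absolutely continuous curve $y$ satisfies $\dist(\dot y,F(y))\le\theta$
almost everywhere on $[0,t]$, then every point $x_0$ is the initial value of a
solution of $\dot x\in F(x)$ with
\begin{equation}\label{eq:Filippov}
\|x(t)-y(t)\|\le e^{Lt}(\|x_0-y(0)\|+\theta t).
\end{equation}

\subsection{The distance problem}

Our lower bound concerns the special case
\begin{equation}\label{eq:additive}
\dot x(t)\in f(x(t))+U,\quad x(0)=0,
\end{equation}
with a fixed convex and compact set $U\subset\R^d$.

\begin{definition}
The class $\mc P_r$ consists of all polynomial maps $f:\R^d\to\R^d$ with rational
coefficients such that $\|f(z)\|\le1/r$ for all $z\in\C^d$ with $\|z\|\le r$.
\end{definition}

We always take $r$ so large, depending on $U$, that the following holds for all $f\in\mc P_r$.
The solutions of \eqref{eq:additive} stay in $B_{r/2}(0)$ until time $2$,
the map $f$ is $1$-Lipschitz on this cube, and if $0$ is an interior point of $U$,
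then $B_{2/r}(0)\subset U$.
Composing $f$ with the projection onto the cube makes \eqref{eq:additive} an instance
of \eqref{eq:ODI} without affecting these solutions.

\begin{definition}
An input of the problem $\mathrm{Dist}(U,r)$ consists of the full list of coefficients
of some $f\in\mc P_r$, a rational point $x^*$, and a rational $\eps\in(0,1)$.
Its length in bits is called $S$.
The task is to compute $\dist(x^*,\mc R(1))$ for system \eqref{eq:additive} with
error at most $\eps$.
\end{definition}

A lower bound for this problem applies to every method that approximates $\mc R(1)$
in the Hausdorff distance, provided that its cost includes one distance query.

\subsection{Subset Sum}

SETH \cite{Impagliazzo} asserts that for every $\gamma>0$, there is a $k$ such that
$k$-SAT in $N$ variables cannot be decided in time $O(2^{(1-\gamma)N})$.
Subset Sum asks whether some of $n$ given integers in $[1,\tau]$ add up to the target $\tau$.
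We use SETH only through the main result of \cite{ABHS}.

\begin{theorem}[\cite{ABHS}]\label{thm:ABHS}
If Subset Sum can be solved in time $\tau^{1-\gamma}2^{o(n)}$ for some $\gamma>0$,
then SETH is false.
\end{theorem}

\section{A lower bound for analytic systems}\label{sec:lower}

The reduction works for the following control sets.

\begin{definition}
A polytope $U\subset\R^d$ with rational vertices is called admissible if some linear
functional has a positive maximum over $U$ that is attained exactly on an edge of $U$.
\end{definition}

Every rational polytope with $0$ in its interior is admissible.
So is the segment $\{1\}\times[-1,1]\times\{0\}^{d-2}$, for which \eqref{eq:additive}
has a single input.

\subsection{Encoding signs in a path}

For $n\in\N_1$ and $i=1,\ldots,n$, let $I_i:=[\frac{i-1}n,\frac in]$, and define
\[\sigma(t):=\sin\pi nt,\qquad
E(\sigma,w):=(w^2-\sigma^2)^2,\qquad
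\psi(\sigma,w):=\tfrac12\sigma w(3\sigma^2-w^2).\]
The penalty $E$ vanishes on the two curves $w=\pm\sigma(t)$, where $\psi=\pm\sigma^4$.
These curves cross at the endpoints of the intervals $I_i$, so a path with zero penalty
selects one sign per interval.
We first attach prescribed weights to the intervals.

\begin{lemma}\label{lem:weights}
For all $v_1,\ldots,v_n\in[-1,1]$, there is a function
$a(t)=\sum_{k=0}^{n-1}\alpha_k\cos\pi kt$ with $\sum_k|\alpha_k|\le6n^2$ and
$\int_{I_i}a\sigma^4\,dt=v_i$ for all $i$.
\end{lemma}

\begin{proof}
Let $t_i$ be the midpoint of $I_i$.
By symmetry, we have $\int_{I_i}\sigma^4\cos\pi kt\,dt=\mu_k\cos\pi kt_i$, where
for $0\le k<n$,
\[\mu_k:=\int_{-1/(2n)}^{1/(2n)}\cos^4(\pi nt)\cos(\pi kt)\,dt
\ge\int_{-1/(2n)}^{1/(2n)}\cos^5(\pi nt)\,dt=\frac{16}{15\pi n}\ge\frac1{3n}.\]
The $n$ vectors $(\cos\pi kt_i)_{i=1}^n$ are orthogonal, and their squared Euclidean
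lengths are at least $n/2$.
Hence $v_i=\sum_k\hat v_k\cos\pi kt_i$ with $|\hat v_k|\le2$, and we can take
$\alpha_k:=\hat v_k/\mu_k$.
\end{proof}

Every Lipschitz path behaves like a choice of signs, up to an error that is
linear in its penalty.

\begin{lemma}\label{lem:rigid}
Let $\omega:[0,1]\to\R$ be $\Lambda$-Lipschitz with $\Lambda\ge\pi n$.
Then there are $\varsigma_1,\ldots,\varsigma_n\in\{-1,1\}$ with
\[\int_{I_i}|\psi(\sigma,\omega)-\varsigma_i\sigma^4|\,dt
\le33\Lambda\int_{I_i}E(\sigma,\omega)\,dt\quad\text{for all}\ i.\]
\end{lemma}

\begin{proof}
Let $\varsigma(t)$ be the sign of $\sigma(t)\omega(t)$, with value $1$ at zeros.
Then
\begin{equation}\label{eq:pointwise}
|\psi(\sigma,\omega)-\varsigma\sigma^4|
=\tfrac12|\sigma|(|\omega|-|\sigma|)^2(|\omega|+2|\sigma|)\le E(\sigma,\omega).
\end{equation}
Let $\vartheta$ be the maximum of $|\sigma|$ over the zeros of $\omega$ in $I_i$,
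and $\vartheta:=0$ if there are none.
The set $\{t\in I_i:|\sigma(t)|>\vartheta\}$ is a possibly empty interval on which
$\varsigma$ has a constant value $\varsigma_i$.
The rest of $I_i$ has measure at most $\vartheta/n$, so
\begin{equation}\label{eq:signs}
\int_{I_i}|\varsigma-\varsigma_i|\sigma^4\,dt\le2\vartheta^5.
\end{equation}
If $\vartheta>0$, pick $t_0\in I_i$ with $\omega(t_0)=0$ and $|\sigma(t_0)|=\vartheta$.
For $|t-t_0|\le\vartheta/(4\Lambda)$, we have $|\omega|\le\vartheta/4$ and
$|\sigma|\ge3\vartheta/4$, and hence $E\ge\vartheta^4/4$.
At least one half of this neighborhood lies in $I_i$, which gives
$\vartheta^5\le16\Lambda\int_{I_i}E\,dt$.
Now \eqref{eq:pointwise} and \eqref{eq:signs} prove the claim.
\end{proof}

\subsection{Reducing the frequencies}

On a complex disc, the functions $\sigma$ and $a$ can be of size $2^{\Omega(n)}$,
while Theorem \ref{thm:ABHS} tolerates only factors $2^{o(n)}$.
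If a second variable $Y$ is known to be close to $\cos\pi Ks$, then
frequencies up to $K^2$ can be replaced with frequencies $O(K)$.

\begin{lemma}\label{lem:freq}
Fix $\nu\in\N_1$ and $r>0$.
There is a constant $C$ with the following property.
Let $K\in\N_1$, let $p(s)=\sum_{k=0}^{K^2}(\alpha_k\cos\pi ks+\alpha_k'\sin\pi ks)$ be real,
and let $A:=\sum_k(|\alpha_k|+|\alpha_k'|)$.
Then there is an entire function $\tilde p(s,Y)$, real for real arguments, such that
\begin{equation}\label{eq:freq:real}
|\tilde p(s,Y)-p(s)|\le AC^K|Y-\cos\pi Ks|^{\nu+1}
\end{equation}
for real $s$ and $Y$ with $|Y-\cos\pi Ks|\le\frac12$, and
\begin{equation}\label{eq:freq:complex}
|\tilde p(s,Y)|\le AC^K(1+|Y|)^K
\end{equation}
for complex $s$ and $Y$ with $|s|\le2r$.
\end{lemma}

\begin{proof}
Write $k=jK+l$ with $0\le j\le K$ and $0\le l<K$.
The Chebyshev polynomials $\mathsf T_j$ and $\mathsf U_{j-1}$ satisfy
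\[\cos\pi jKs=\mathsf T_j(\cos\pi Ks),\qquad
\sin\pi jKs=\mathsf U_{j-1}(\cos\pi Ks)\sin\pi Ks,\]
and the absolute values of their coefficients add up to at most $3^j$.
The addition theorems therefore give $p(s)=Q(s,\cos\pi Ks)$, where $Q(s,Y)$ is
a polynomial of degree at most $K$ in $Y$ and a trigonometric polynomial of degree
at most $2K$ in $\pi s$, and the absolute values of all coefficients add up to at most $AC^K$.
Put
\[\tilde p(s,Y):=\sum_{i=0}^\nu\frac1{i!}\,\partial_Y^iQ(s,Y)\,(\cos\pi Ks-Y)^i.\]
Then \eqref{eq:freq:real} is Taylor's theorem for $Q(s,\cdot)$ on $[-\frac32,\frac32]$.
The function $\tilde p$ has degree at most $K$ in $Y$, trigonometric degree at most
$(\nu+2)K$, and coefficient sum at most $AC^K$ with a larger $C$.
This yields \eqref{eq:freq:complex}.
\end{proof}

\subsection{Embedding signed sums in a reachable set}

One state variable will serve as a clock that is slowed down by the penalty,
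and one will carry the path.
The remaining $d-2$ variables accumulate a signed sum.

\begin{proposition}\label{prop:embed}
Fix $d\ge3$, an admissible $U$, a radius $r$, and $\nu,\Gamma\in\N_1$.
Let $n\ge2$ and $M\in\N_1$, and let $v_1,\ldots,v_n,b\in\Z^{d-2}$ satisfy
$\|v_i\|\le M$ and $\|b\|\le2nM$.
In time polynomial in $n$ and $\log M$, one can compute an input $(f,x^*,\eps)$
of $\mathrm{Dist}(U,r)$ with
\begin{equation}\label{eq:eps}
1/\eps\le2^{O(\sqrt n\log n)}M^{1+5/\nu}
\end{equation}
such that the following statements hold.
\begin{itemize}
\item[i)] If $b=\sum_i\varsigma_iv_i$ with some $\varsigma\in\{-1,1\}^n$, then
$\dist(x^*,\mc R(1))\le\eps$.
\item[ii)] Otherwise, we have $\dist(x^*,\mc R(1))>\Gamma\eps$.
\end{itemize}
\end{proposition}

\begin{proof}
\textit{Step 1: Normalization.}
As $r$ and $\Gamma$ are arbitrary, the statement is invariant under invertible
rational linear changes of coordinates.
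The functional that exposes the edge can be chosen rational with maximum $1$.
We take the midpoint of the edge as the first basis vector, half of the edge as the second,
and the other basis vectors in the kernel of the functional.
In the resulting coordinates $x=(s,y,z)\in\R\times\R\times\R^{d-2}$, we have
\begin{equation}\label{eq:U}
\{1\}\times[-1,1]\times\{0\}\subset U,\qquad
u_s\le1\ \text{ and }\ \|u_z\|\le C(1-u_s)\quad\forall\,u\in U.
\end{equation}
The last inequality holds at the vertices, and hence on $U$.
By adding zero vectors $v_i$, we arrange that $n=K^2$ with $K$ even.

\medskip

\textit{Step 2: The vector field.}
We set
\[H:=K^{cK},\qquad\delta:=\frac1{H^2\lceil M^{1/\nu}\rceil},\qquad
\eta:=\frac{\delta^4}H,\qquad\xi:=\delta^{\nu+5},\qquad\eps:=4\xi,\]
which gives \eqref{eq:eps}.
Below, the letter $C$ denotes constants that depend only on $U$, $r$, $\nu$ and $\Gamma$,
and $c$ is a fixed integer that is large compared with them.

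Applying Lemma \ref{lem:weights} to each component, we find $a:\R\to\R^{d-2}$ with
$\int_{I_i}a\sigma^4\,dt=v_i/M$.
Let $\tilde\sigma$ and $\tilde a$ be given by Lemma \ref{lem:freq} and evaluated at
$(s,Y)=(s,1+8Ky)$.
We define $x^*:=(1,0,\eta b/M)$ and
\begin{gather*}
w(s,y):=\frac{1+8Ky-\cos\pi Ks}\delta,\qquad
g(x):=\eta\big(-E(\tilde\sigma,w),\ 0,\ \tilde a\,\psi(\tilde\sigma,w)\big),\\
G(s,w):=\big(-E(\sigma(s),w),\ 0,\ a(s)\psi(\sigma(s),w)\big).
\end{gather*}
On the complex polydisc of radius $2r$, we have $|w|\le C^K/\delta$, and
\eqref{eq:freq:complex} bounds $\tilde\sigma$ and $\tilde a$ by $K^{CK}$.
Hence the entire function $g$ satisfies $\|g\|\le\eta K^{CK}\delta^{-4}\le1/(2r)$ there.
By Cauchy's estimates, truncating its Taylor series at degree $O(\log(1/\xi))$ and
rounding the coefficients yields a rational polynomial $f$ with
\begin{equation}\label{eq:fg}
\|f-g\|\le\xi\le1/(2r)\quad\text{on the polydisc of radius}\ r.
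\end{equation}
In particular, we have $f\in\mc P_r$.
All ingredients of $g$ are explicit elementary expressions, so $f$ is obtained in time
polynomial in $n$ and $\log M$ by arithmetic with truncated power series.

For real $x$ with $|w(s,y)|\le2$, inequality \eqref{eq:freq:real} gives
\begin{equation}\label{eq:tube}
\|g(x)-\eta G(s,w(s,y))\|\le\eta K^{CK}\delta^{\nu+1}\le\xi.
\end{equation}

\textit{Step 3: Proof of i).}
Define $\omega:=\varsigma_i\sigma$ on $I_i$, and consider the curve
$\bar x(t):=(t,y(t),z(t))$ with
\[y(t):=\frac{\cos\pi Kt-1+\delta\omega(t)}{8K},\qquad
z(t):=\eta\int_0^ta\,\psi(\sigma,\omega)\,dt'.\]
It stays in $B_1(0)$, and it runs from $0$ to $x^*$.
Since $|\dot y|\le(\pi K+\delta\pi K^2)/(8K)\le1$, the control $u:=(1,\dot y,0)$ takes
values in $U$.
We have $w(t,y(t))=\omega(t)$ and $\dot{\bar x}=u+\eta G(t,\omega)$, so
\eqref{eq:fg} and \eqref{eq:tube} imply $\|\dot{\bar x}-f(\bar x)-u\|\le2\xi$.
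By Gronwall's inequality, the solution of \eqref{eq:additive} with control $u$
ends within distance $2(e-1)\xi\le\eps$ of $x^*$.

\medskip

\textit{Step 4: Proof of ii).}
Let $x=(s,y,z)$ be a solution with $\|x(1)-x^*\|\le\Gamma\eps$, and let
$u:=\dot x-f(x)\in U$.
We show that $b$ is a signed sum.
By \eqref{eq:fg}, the function $1-\dot s$ differs by at most $\xi$ from
$(1-u_s)+\eta E(\tilde\sigma,w)$, and both of these terms are nonnegative.
As $|1-s(1)|\le4\Gamma\xi$, integration and \eqref{eq:U} yield
\begin{equation}\label{eq:budget}
\eta\int_0^1E(\tilde\sigma,w)\,dt\le C\xi,\qquad
\int_0^1\|u_z\|\,dt\le C\xi,\qquad
\max_{t\in[0,1]}|s(t)-t|\le C\xi.
\end{equation}
The function $\omega(t):=w(s(t),y(t))$ vanishes at $t=0$.
It is $\Lambda$-Lipschitz with $\Lambda:=CK/\delta\ge\pi n$, and we have
\begin{equation}\label{eq:small}
\Lambda\xi/\eta=CKH\delta^\nu\le\frac{CK}{HM}.
\end{equation}
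For $|w|\le2$, the map $G(\cdot,w)$ is $Cn^3$-Lipschitz, and $Cn^3\eta\le1$.
Thus \eqref{eq:tube} and \eqref{eq:budget} show that
\begin{equation}\label{eq:along}
\|g(x(t))-\eta G(t,\omega(t))\|\le C\xi\quad\text{whenever}\ |\omega(t)|\le2.
\end{equation}

Let $[0,t_*]$ be the largest initial subinterval of $[0,1]$ on which $|\omega|\le2$.
The first component of \eqref{eq:along} and \eqref{eq:budget} give
\begin{equation}\label{eq:penalty}
\int_0^{t_*}E(\sigma,\omega)\,dt\le C\xi/\eta.
\end{equation}
If $t_*<1$, then $|\omega(t_*)|=2$.
In this case, we have $|\omega|\ge\frac32$ and $E(\sigma,\omega)\ge1$ on
$[t_*-\frac1{2\Lambda},t_*]\subset[0,t_*]$, which contradicts \eqref{eq:small} and
\eqref{eq:penalty}.
Hence $t_*=1$.

The last components of \eqref{eq:along}, together with \eqref{eq:fg} and
\eqref{eq:budget}, now imply
\[\Big\|\int_0^1a\,\psi(\sigma,\omega)\,dt-\frac bM\Big\|\le C\xi/\eta.\]
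Let $\varsigma_i$ be the signs from Lemma \ref{lem:rigid}.
Using $\|a\|\le6n^2$, \eqref{eq:penalty} and \eqref{eq:small}, we arrive at
\[\Big\|\sum_i\varsigma_iv_i-b\Big\|\le CMn^2\Lambda\xi/\eta\le CK^5/H<1.\]
The vector on the left has integer entries, so it vanishes.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{thm:lower}
Let $d\ge3$, let $U\subset\R^d$ be admissible, let $r$ be arbitrarily large,
and let $\gamma\in(0,1]$.
The problem $\mathrm{Dist}(U,r)$ is NP-hard under Turing reductions.
If it can be solved in time
\[S^{O(1)}\,\eps^{-(d-2)+\gamma},\]
then Subset Sum can be solved in time $2^{O(\sqrt n\log n)}\tau^{1-\gamma/(2d)}$,
and SETH is false.
\end{theorem}

\begin{proof}
Given an instance of Subset Sum, put $k:=d-2$ and $M:=\lfloor\tau^{1/k}\rfloor+1$.
Let $v_i\in\{0,\ldots,M-1\}^k$ contain the digits of the $i$-th number in base $M$.
An index set $I$ is a solution if and only if $\sum_{i\in I}v_i$ belongs to
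\[\Pi:=\Big\{p\in\{0,\ldots,nM-1\}^k:\sum_{j=1}^kp_jM^{j-1}=\tau\Big\}.\]
For $p\in\Pi$, the entries $p_1,\ldots,p_{j-1}$ determine $p_j$ modulo $M$.
Hence $\Pi$ has at most $n^k$ elements, and they can be listed in polynomial time.

A vector $p$ is of the form $\sum_{i\in I}v_i$ if and only if $b:=2p-\sum_iv_i$ is a
signed sum of the $v_i$.
For each $p\in\Pi$, we apply Proposition \ref{prop:embed} with $\Gamma=4$ and
$\nu\ge20k/\gamma$, and we solve the resulting distance problem.
The answer is at most $2\eps$ if $b$ is a signed sum, and it exceeds $3\eps$ otherwise.
This proves NP-hardness.

We have $M^k\le2^k\tau$ and $(1+\frac5\nu)(1-\frac\gamma k)\le1-\frac{3\gamma}{4k}$.
With the assumed algorithm, the total time is therefore at most
\[(n\log(2\tau))^{O(1)}\big(2^{O(\sqrt n\log n)}M^{1+5/\nu}\big)^{k-\gamma}
\le2^{O(\sqrt n\log n)}\tau^{1-\gamma/(2d)},\]
and Theorem \ref{thm:ABHS} applies.
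\end{proof}

The same instances are hard for two standard problems of optimal control.

\begin{corollary}
Assume SETH, and let $d$, $U$, $r$ and $\gamma$ be as in Theorem \ref{thm:lower}.
For systems \eqref{eq:additive} with $f\in\mc P_r$, there is no algorithm that computes,
with error at most $\eps$,
\begin{itemize}
\item[i)] the minimum of the terminal cost $\|x(1)-x^*\|_2^2$ in time
$S^{O(1)}\eps^{-(d-2)/2+\gamma/2}$, or
\item[ii)] when $0$ is an interior point of $U$, the minimal time needed to reach $x^*$
in time $S^{O(1)}\eps^{-(d-2)+\gamma}$.
\end{itemize}
\end{corollary}

\begin{proof}
In the two cases of Proposition \ref{prop:embed}, the minimal cost is at most $d\eps^2$
and larger than $\Gamma^2\eps^2$, respectively.
In the situation of ii), the sets $\mc R(t)$ increase, and
$B_{t/r}(\mc R(1))\subset\mc R(1+t)\subset B_{Pt}(\mc R(1))$.
So the minimal time is at most $1+r\eps$ and at least $1+\Gamma\eps/P$, respectively.
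For large $\Gamma$, the accuracies $\eps^2$ and $\eps$ separate the two cases, and
we conclude as above.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} is an order barrier.
Suppose that a scheme with resolution $\rho$ in space and time runs in time
$S^{O(1)}\rho^{-(d+1)}$ and returns distances with error $O(\rho^p)$, uniformly on $\mc P_r$.
Then SETH implies $p\le(d+1)/(d-2)$, which excludes order two when $d\ge6$.
These are worst-case statements about the class $\mc P_r$.
The hard system depends on $\eps$, and nothing is claimed about one fixed system as $\eps\to0$.
\end{remark}

\section{Boundary tracking with equal stepsize and mesh size}\label{sec:upper}

We return to the general inclusion \eqref{eq:ODI} on $[0,T]$.
Let $n=2^J$ and $h=\rho=T/n$.
The set $X_0$ is given by the boundary pair of $\pi_h(X_0)$.
For every grid point $y$, we assume that a list $V(y)$ of at most $q$ points with
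\begin{equation}\label{eq:V}
V(y)\subset F(y)\subset B_h(\conv V(y))
\end{equation}
is available at cost $O(q)$.
If $F(y)$ is a polytope, its vertices will do.
In general, such lists exist with $q=O(h^{-(d-1)/2})$, see \cite{Bronshteyn}.
We count arithmetic operations, comparisons and roundings.
Constants $C$ may depend on $d$, $L$, $P$, $T$ and the diameter of $X_0$,
and $n$ is assumed to be large in terms of these data.

Until Theorem \ref{thm:upper}, we measure space and time in units of $h$.
Then the grid is $\Z^d$, the time interval is $[0,n]$, velocities are unchanged,
and the Lipschitz constant is $\ell:=LT/n$.
We write $R_k$ for the rescaled reachable set at time $k$.

\subsection{Chains}

Our discrete trajectories use the listed velocities, and they are never rounded to the grid.

\begin{definition}
For $c\ge1$, let $V_c(x):=\bigcup_{y\in B_c(x)\cap\Z^d}V(y)$.
A sequence $(x_k)_{k=a}^b$ in $\R^d$ is a $c$-chain on $[a,b]$ if
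$x_k-x_{k-1}\in V_c(x_k)$ for $a<k\le b$.
\end{definition}

Translating a $c$-chain by a vector $v$ yields a $(c+\|v\|)$-chain.
The first part of the next lemma is close to results of Sandberg \cite{Sandberg},
and its rounding argument is due to B\'ar\'any and Grinberg \cite{Barany}.

\begin{lemma}\label{lem:chains}
There is an integer $c_0\le C$ such that the following statements hold.
\begin{itemize}
\item[i)] Every point of $B_{P+1}(R_k)$ is the endpoint of a $c_0$-chain on $[0,k]$
that starts in $B_{c_0}(R_0)$.
\item[ii)] If $x'-x\in V_c(x')$, then
$\dist(x',R_k)\le e^\ell\big(\dist(x,R_{k-1})+\ell(c+P)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x(\cdot)$ be a solution, and let $y_j$ be a grid point nearest to $x(j)$.
By convexity and \eqref{eq:V}, the increment $x(j)-x(j-1)$ lies within
$\ell(P+1)+h\le C/n$ of some $\bar v_j\in\conv V(y_j)$.

For $j=1,\ldots,k$, we maintain a representation $\sum_{i\le j}\bar v_i=\sum_{i\le j}v_i$
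with $v_i\in\conv V(y_i)$, in which $v_i\in V(y_i)$ for all but at most $d$ indices.
To pass to $j+1$, we apply the Shapley-Folkman lemma to the sum of $\bar v_{j+1}$ and
the exceptional terms, and we leave all other terms unchanged.
In the end, we replace the remaining exceptional terms with arbitrary points of their lists.
The final $v_i$ satisfy $\|\sum_{i\le j}(v_i-\bar v_i)\|\le2dP$ for all $j$.
Hence the points $x(0)+\sum_{i\le j}v_i$ stay within distance $C$ of $x(j)$,
and a translation of length at most $C$ proves i).

Statement ii) is \eqref{eq:Filippov} for the segment from $x$ to $x'$.
\end{proof}

\subsection{Spline averages}

Put $m:=3J$.
Let $\beta$ be the centered tensor product B-spline of order $2m$, that is, the density
of a sum of $2m$ independent random vectors that are uniform in $B_{1/2}(0)$.
Its $p$-th convolution power $\beta_p$ is supported in $B_{pm}(0)$ and maximal at $0$,
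and its integer translates add up to $1$.
For $u:\Z^d\to[0,1]$ and $p\in\N_1$, we define
\[S_pu(x):=\sum_{y\in\Z^d}\beta_p(x-y)u(y)\in[0,1],\quad x\in\R^d.\]
These functions can be resampled on any shifted grid with a negligible error.

\begin{lemma}\label{lem:spline}
For all $u:\Z^d\to[0,1]$, all $p,p'\in\N_1$ and all $x,v\in\R^d$, we have
\[\Big|\sum_{y\in v+\Z^d}\beta_{p'}(x-y)S_pu(y)-S_{p+p'}u(x)\Big|\le n^{-2}.\]
\end{lemma}

\begin{proof}
It suffices to treat $p=p'=1$, as the general case follows by averaging over
translations of $x$ and $v$.
The univariate spline $\mathsf b$ has the Fourier transform
$(\sin(\pi\theta)/(\pi\theta))^{2m}\ge0$, whose integral is $\mathsf b(0)\le1$.
Consider $\varphi(y):=\mathsf b(x-y)\mathsf b(y-z)$ and an integer $j\ne0$.
Since $\max(|\theta|,|j-\theta|)\ge|j|/2$, we obtain
\[|\hat\varphi(j)|\le\int\hat{\mathsf b}(\theta)\hat{\mathsf b}(j-\theta)\,d\theta
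\le2\Big(\frac2{\pi|j|}\Big)^{2m}\le2^{1-m}j^{-2}.\]
By Poisson summation, the numbers $\sum_{y\in v+\Z}\varphi(y)$ and $\int\varphi$,
which lie in $[0,1]$, differ by at most $7\cdot2^{-m}$.
Taking products gives
\[\Big|\sum_{y\in v+\Z^d}\beta(x-y)\beta(y-z)-\beta_2(x-z)\Big|\le7d\,2^{-m},\]
and both terms vanish for $\|x-z\|>2m$.
We multiply by $u(z)$ and sum over $z\in\Z^d$.
The resulting error is at most $7d(4m+1)^dn^{-3}\le n^{-2}$.
\end{proof}

\subsection{The algorithm}

A label is a displacement $z\in\R^d$ or one of the symbols $\lin$ and $\lout$.
Its value at $x$ with respect to $u$ is $S_1u(x-z)$, $1$ and $0$, respectively.
The sum of a displacement and a symbol is that symbol.
We fix
\[c_1:=c_0+(4J+2)m,\qquad D:=\lceil P\rceil+6mJ.\]

Algorithm \ref{alg:track} advances a grid function by $2^j$ timesteps.
The two recursive calls serve only to propose labels.
The selected label is applied directly to the original input $u$.
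For this reason, every computed value has passed through $O(J)$ averaging steps,
and not through $n$ of them.

\begin{algorithm}[ht]
\KwIn{level $j\ge0$, function $u:\Z^d\to[0,1]$}
\KwOut{labels $\lambda$ on $\Z^d$, function $u^+:\Z^d\to[0,1]$}
\eIf{$j=0$}{
$\mc L(x)\gets\{\lout\}\cup V_{c_1}(x)$ for all $x\in\Z^d$\;
add $\lin$ to $\mc L(x)$ whenever $B_D(x)\cap\Z^d\subset\supp u$\;
}{
$u_1\gets(S_1u)|_{\Z^d}$\;
$(\lambda_1,u_2)\gets\mathrm{Track}(j-1,u_1)$\;
$(\lambda_2,u_3)\gets\mathrm{Track}(j-1,u_2)$\;
$\mc L(x)\gets\{\lout\}$ for all $x\in\Z^d$\;
\For{$x,y\in\Z^d$ with $\|x-y\|\le2m$}{
\eIf{$\lambda_2(y)$ is a symbol}{add $\lambda_2(y)$ to $\mc L(x)$\;}
{add $\lambda_2(y)+\lambda_1(y')$ to $\mc L(x)$ for all
$y'\in B_m(y-\lambda_2(y))\cap\Z^d$\;}
}}
$\lambda(x)\gets$ a label in $\mc L(x)$ of largest value at $x$ with respect to $u$,
where symbols win ties\;
$u^+(x)\gets$ the value of $\lambda(x)$\;
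\caption{$\mathrm{Track}(j,u)$. Section \ref{sec:cost} shows that only points
near the boundaries have to be visited.\label{alg:track}}
\end{algorithm}

We run $\mathrm{Track}(J,u_0)$, where $u_0$ is the indicator function of
$B_{c_1+1}(\pi_1(R_0))\cap\Z^d$.
This call belongs to the time interval $[0,n]$.
If a call belongs to $[a,b]$, then its two subcalls belong to $[a,a']$ and $[a',b]$,
where $a':=(a+b)/2$.
For $k<n$, let $A_k$ be the support of the input of the call on $[k,k+1]$,
and let $A_n:=\supp u_0^+$.

\subsection{Error analysis}

The key estimate says that averages of the computed functions hardly decrease along chains.

\begin{lemma}\label{lem:monotone}
Consider a call of level $j$ on $[a,b]$, a $c_0$-chain $(x_k)_{k=a}^b$,
and an integer $p\in[2j+1,4J+2]$. Then
\[S_pu^+(x_b)\ge S_{p+1}u(x_a)-(6\cdot2^j-5)n^{-2}.\]
\end{lemma}

\begin{proof}
Let $j=0$ and $z:=x_b-x_a$.
For all grid points $y\in B_{pm}(x_b)$, we have $z\in V_{c_1}(y)$, and hence
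$u^+(y)\ge S_1u(y-z)$.
Lemma \ref{lem:spline} gives the claim.

\medskip

Now let $j\ge1$.
We first show that
\begin{equation}\label{eq:reselect}
u_3(y)\le S_2u^+(y)+3n^{-2}\quad\forall\,y\in\Z^d.
\end{equation}
This is clear if $\lambda_2(y)=\lout$.
If $\lambda_2(y)=\lin$, then $u^+=1$ on $B_{2m}(y)\cap\Z^d$, so $S_2u^+(y)=1$.
Otherwise, the label $z:=\lambda_2(y)$ is a displacement, and
$u_3(y)=\sum_{y'}\beta(y-z-y')u_2(y')$.
By Lemma \ref{lem:spline} on the grid $z+\Z^d$, it is enough to check that
\begin{equation}\label{eq:inner}
u_2(y')\le S_1u^+(y'+z)+2n^{-2}\quad\forall\,y'\in B_m(y-z)\cap\Z^d.
\end{equation}
Every grid point $x\in B_m(y'+z)$ lies in $B_{2m}(y)$, so $z+\lambda_1(y')\in\mc L(x)$.
This settles \eqref{eq:inner} when $\lambda_1(y')$ is a symbol.
When $z':=\lambda_1(y')$ is a displacement, two applications of Lemma \ref{lem:spline} yield
\begin{align*}
S_1u^+(y'+z)&\ge\sum_{x\in\Z^d}\beta(y'+z-x)S_1u(x-z-z')
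\ge S_2u(y'-z')-n^{-2}\\
&\ge S_1u_1(y'-z')-2n^{-2}=u_2(y')-2n^{-2}.
\end{align*}
This proves \eqref{eq:reselect}.

Put $\theta:=(6\cdot2^{j-1}-5)n^{-2}$.
Using \eqref{eq:reselect}, Lemma \ref{lem:spline} and the induction hypothesis
for both subcalls, we conclude that
\begin{align*}
S_pu^+(x_b)+4n^{-2}&\ge S_{p-2}u_3(x_b)\ge S_{p-1}u_2(x_{a'})-\theta\\
&\ge S_pu_1(x_a)-2\theta\ge S_{p+1}u(x_a)-2\theta-n^{-2}.\qedhere
\end{align*}
\end{proof}

It follows that no reachable point is lost.

\begin{lemma}\label{lem:complete}
We have $B_{P+1}(R_k)\cap\Z^d\subset A_k$ for $k=0,\ldots,n$.
\end{lemma}

\begin{proof}
Consider a call of level $J-i$ on $[a,b]$ with input $u$.
We claim that every $c_0$-chain on $[0,a]$ starting in $B_{c_0}(R_0)$ satisfies
\[S_pu(x_a)\ge1-7i/n\quad\text{for}\quad 2J+1\le p\le4J+2-2i.\]
For $i=0$, this follows from the choice of $u_0$.
It passes to the two subcalls, because Lemmas \ref{lem:spline} and \ref{lem:monotone} give
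\[S_pu_1(x_a)\ge S_{p+1}u(x_a)-n^{-2},\qquad
S_pu_2(x_{a'})\ge S_{p+2}u(x_a)-7/n.\]

Now let $u$ be the function whose support is $A_k$, let $x\in B_{P+1}(R_k)\cap\Z^d$,
and let $p:=2J+1$.
By Lemma \ref{lem:chains} and the claim, or by Lemma \ref{lem:monotone} when $k=n$,
we have $S_pu(x)\ge1-7J/n$.
If $u(x)$ were zero, then $S_pu(x)\le1-\beta_p(0)\le1-(2pm)^{-d}$,
which is impossible for large $n$.
\end{proof}

For the converse, we must show that the symbol $\lin$ does not spread too fast.

\begin{lemma}\label{lem:sound}
Every call on $[a,b]$ satisfies $\supp u\subset B_{CJ^2}(R_a)$ and
$\supp u^+\subset B_{CJ^2}(R_b)$.
\end{lemma}

\begin{proof}
If a call of level $j$ assigns a displacement $z$ to $x$, then some $(c_1+3mj)$-chain
on $[a,b]$ leads from $x-z$ to $x$.
This is clear for $j=0$.
For $j\ge1$, we translate the chains provided by the subcalls by at most $3m$ and join them.

Put $\bar c:=c_1+3mJ+D$, and define $\Omega_k:=B_{\phi_k}(R_k)$ with
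\[\phi_0:=c_1+2+3mJ,\qquad\phi_k:=e^\ell\big(\phi_{k-1}+\ell(\bar c+P)\big).\]
Then $\phi_k\le CJ^2$, and by Lemma \ref{lem:chains}, a $\bar c$-chain on $[a,b]$
that starts in $\Omega_a$ ends in $\Omega_b$.
We say that $x$ has clearance $t$ at time $k$ if $B_t(x)\subset\Omega_k$.
By translation, a clearance $t\le D$ is passed on from the first to the last point
of any $(c_1+3mJ)$-chain.

We prove the following by induction on the level $j$.
If all points of $\supp u$ have clearance $t\in[2mj+m,3mJ]$ at time $a$, then at time $b$,
\begin{itemize}
\item[i)] all points with label $\lin$ have clearance $D-P-3mj$, and
\item[ii)] all points of $\supp u^+$ have clearance $t-m$.
\end{itemize}

Statement ii) follows from i).
Indeed, we have $D-P-3mj\ge3mJ\ge t$.
Moreover, if $u^+(x)=S_1u(x-z)>0$ with $z=\lambda(x)$, then $x-z$ has clearance $t-m$
at time $a$, which is passed on to $x$.

To prove i), let $\lambda(x)=\lin$.
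If $j=0$, then all grid points in $B_D(x)$ have clearance $1$ at time $a$,
so $B_D(x)\subset\Omega_a$.
Every point of $B_{D-P}(x)$ is reached from $B_D(x)$ by one step of a $1$-chain,
and i) follows.

If $j\ge1$, then the hypothesis holds for $u_1$ with $t-m$, and hence for $u_2$ with $t-2m$.
There are two ways in which $\lin$ can enter $\mc L(x)$.
Either $\lambda_2(y)=\lin$ with $\|x-y\|\le2m$, and i) follows from the induction hypothesis.
Or $\lambda_2(y)=z$ and $\lambda_1(y')=\lin$ with $\|x-y\|\le2m$ and $\|x-z-y'\|\le3m$.
Then $x-z$ has clearance $D-P-3mj$ at time $a'$, and the chain belonging to
$\lambda_2(y)$, translated by $x-y$, passes it on to $x$.

The function $u_0$ satisfies the hypothesis with $t=3mJ$.
As we have seen, all subcalls then satisfy it with suitable $t$, which proves the lemma.
\end{proof}

\subsection{Estimating the computational cost}\label{sec:cost}

Let $N_k:=\#\pi_1(\partial R_k)$ be the number of cells that meet the exact boundary at time $k$.

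\begin{lemma}\label{lem:cost}
The boundary pairs of $A_0,\ldots,A_n$ can be computed with at most
$CJ^{O(d)}q\sum_{k=0}^nN_k$ operations.
\end{lemma}

\begin{proof}
We identify $\lin$ with $1$ and $\lout$ with $0$.
For a call on $[a,b]$, we associate the input with the time $a$ and both outputs with the time $b$.
We claim that every function associated with the time $k$ agrees with the indicator function
of $R_k$ at distance more than $CJ^2$ from $\partial R_k$.

Outside $R_k$, this follows from Lemma \ref{lem:sound} and the rule for ties.
If $B_D(x)\subset R_k$ and $k\ge1$, then $B_D(x)\subset B_P(R_{k-1})$.
By Lemma \ref{lem:complete}, the call on $[k-1,k]$ assigns $\lin$ to $x$, and this label is
inherited by all calls that end at time $k$.
Finally, every input arises from $u_0$, or from an output at the same time,
by at most $J$ applications of $S_1$.
This proves the claim.

Call a grid point $x$ active for a function unless the function is identically $0$
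or identically $1$ on $B_1(x)\cap\Z^d$.
By the claim, a function associated with the time $k$ has at most $CJ^{2d}N_k$ active points.
We store only these points and their values, in lexicographic order.
At any other point, the value is that of the last active point preceding it on the
same grid line in the last coordinate direction, or $0$ if there is none.
So every value can be looked up by binary search in $O(J)$ steps.

If a cube with integer center and radius contains no active point, then the function
is identically $0$ or $1$ on its grid points.
Algorithm \ref{alg:track} therefore shows that the active points of $u_1$, and those of
$\lambda$ and $u^+$ for $j=0$, lie within distance $D+1$ of active points of $u$.
For $j\ge1$, the active points of $\lambda$ and $u^+$ lie within distance $2m+1$ of active
points of $\lambda_2$.
It suffices to evaluate the new functions at these points and their neighbors.
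In the same way, we obtain $u_0$ from the boundary pair of $\pi_1(R_0)$.

Each evaluation inspects at most $CJ^{2d}q$ labels, and the value of a label requires
at most $(2m+1)^d$ lookups and spline evaluations.
Apart from its subcalls, a call on $[a,b]$ thus costs at most $CJ^{O(d)}q(N_a+N_b)$
operations, including sorting.
Every $k$ is an endpoint of at most $2(J+1)$ of the intervals, and the boundary pair
of $A_k$ consists of active points.
\end{proof}

Returning to the original units, Lemmas \ref{lem:complete}, \ref{lem:sound} and
\ref{lem:cost} yield the main result of this section.

\begin{theorem}\label{thm:upper}
Consider inclusion \eqref{eq:ODI} with lists of length at most $q$ that satisfy \eqref{eq:V}.
For every sufficiently large $n=2^J$ and $h=T/n$, Algorithm \ref{alg:track} computes the
boundary pairs of sets $A_k\subset h\Z^d$ with
\[\pi_h(\mc R(kh))\subset A_k\subset B_{Ch\log^2n}(\mc R(kh)),\quad k=0,\ldots,n,\]
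and the number of operations is at most
\[C(\log n)^{O(d)}\,q\,\sum_{k=0}^n\#\pi_h(\partial\mc R(kh)).\]
\end{theorem}

The theorem requires neither connectedness nor controllability.
If the boundaries meet $O(h^{-d_R})$ cells at all times, then an accuracy $\eps$ costs
$q\,\eps^{-(1+d_R)}$ operations up to logarithms.
The cost estimator of \cite{RW2} is of order $\eps^{-(1+2d_R+d_F)}$,
where $d_F$ is the dimension of the boundaries of the sets $F(x)$.

\section{Examples}\label{sec:examples}

We begin with the first test problem from \cite{RW2}.

\begin{example}
The reachable sets of $\dot x_i\in[0.9,1]Lx_i$, $i=1,2$, with $x(0)=(1,1)$ are squares.
After a cutoff outside a bounded region, Theorem \ref{thm:upper} applies with $q=4$ and $d_R=1$.
The cost is $\eps^{-2}$ up to logarithms, while the estimator of \cite{RW2} is of
order $\eps^{-4}$.
\end{example}

For polytopic control sets with interior, both of our theorems apply.

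\begin{corollary}\label{cor:both}
Let $U$ be a rational polytope with $0$ in its interior, for instance $[-1,1]^d$.
Then $\mathrm{Dist}(U,r)$ can be solved in time $S^{O(1)}\eps^{-d}$.
If $d\ge3$ and SETH holds, then it cannot be solved in time
$S^{O(1)}\eps^{-(d-2)+\gamma}$ for any $\gamma>0$.
\end{corollary}

\begin{proof}
The second statement is contained in Theorem \ref{thm:lower}.
For the first, let $V(y)$ consist of the vertices of $f(y)+U$.
Since $B_{t/r}(\mc R(s))\subset\mc R(s+t)$, each grid point belongs to
$\pi_h(\partial\mc R(kh))$ for at most $r+1$ values of $k$.
Hence the sum in Theorem \ref{thm:upper} is $O(h^{-d})$.
We choose the largest permitted $h$ with $Ch\log^2n\le\eps/2$, and we read off the distance
from the stored representation of $A_n$.
All displacements have a common denominator with $S^{O(1)}$ bits, and every value arises
from $u_0$ by at most $2J+1$ nested applications of $S_1$.
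Exact rational arithmetic thus takes time $S^{O(1)}$ per operation, and
this factor absorbs the logarithms.
\end{proof}

The edge of $U$ cannot be dispensed with.
For a Euclidean ball, the extremal trajectories form a smooth family, a fact that is
exploited in \cite{Kourliouros,Lew}, and every order can be achieved.

\begin{proposition}
If $U$ is the Euclidean unit ball, then $\mathrm{Dist}(U,r)$ can be solved in time
$S^{O(1)}\eps^{-\gamma}$ for every $\gamma>0$.
\end{proposition}

\begin{proof}
The sets $\mc R(t)$ increase, and every point of $\mc R(1)$ is the endpoint of a
time-optimal trajectory.
By the maximum principle, the set $\mc R(1)$ therefore consists of the points $x(t)$ with
$t\in[0,1]$ and
\[\dot x=f(x)+p/\|p\|_2,\qquad\dot p=-Df(x)^Tp,\qquad x(0)=0,\qquad\|p(0)\|=1.\]
Hence it is the union of the images of $2d$ maps on $[0,1]\times[-1,1]^{d-1}$, whose
derivatives of each order are bounded uniformly over $\mc P_r$.

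Fix $k\in\N_1$, and divide the domain into $O(\eps^{-d/k})$ boxes.
On each box, we approximate these maps up to $\eps/2$ by interpolation polynomials of
degree $k$ in each variable.
Every node value requires $O(\eps^{-1/k})$ steps of a Runge-Kutta method of order $k$.
The distance from $x^*$ to the image of a box under such a polynomial is found up to $\eps/2$
by bisection.
Each test is a sentence over the reals with a fixed number of variables and polynomials
and of fixed degree, so it can be decided in time $S^{O(1)}$, see \cite{Basu}.
The total time is $S^{O(1)}\eps^{-(d+1)/k}$.
\end{proof}

\section{Conclusion}

Under SETH, the high cost of reachable sets with polytopic controls in dimension $d\ge3$
is not caused by rough data, by the use of grids, or by the size of the output.
It persists for one distance query and for arbitrarily small analytic perturbations of a
constant right-hand side.
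In the setting of Corollary \ref{cor:both}, no convergent method based on linearization,
optimization or high-order approximation can gain more than two powers of $\eps$ over
Algorithm \ref{alg:track} in the worst case.

\medskip

We have not closed the gap between the exponents $d-2$ and $d$, and our lower bound
says nothing in the plane.
Algorithm \ref{alg:track} has not been implemented.
Its logarithmic factors are large, so we do not claim that it is faster than the
method of \cite{RW2} at moderate accuracy.
A combination with the nonuniform discretizations from that paper may reduce the constants.

\end{document}
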